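\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qmax}{Q_{\mathrm{max}}}
\newcommand{\Qavg}{Q_{\mathrm{avg}}}

\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\title{The Query Complexity of Mean-Field Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs distribution with a smooth potential and a log-Sobolev inequality can be sampled to total variation error $\eps$ with $\operatorname{polylog}(1/\eps)$ gradient evaluations. We ask whether this remains true for the stationary distribution of mean-field Langevin dynamics, whose potential depends on the distribution itself. Under the standard assumptions on the energy, we show that it does not, and we determine the optimal dependence on the accuracy. Up to logarithms and polynomial factors in the dimension, the query complexity is $\eps^{-2}$ with a fixed budget and $\eps^{-1}$ on average. The lower bounds hold for all adaptive algorithms, already in dimension $O(\log(1/\eps))$. The upper bounds improve on the $\eps^{-3}$ guarantee for finite-particle samplers. When the energy is a convex loss of a feature mean and the gradient of the loss has H\"older smoothness $s\ge1$, the two optimal exponents are $2/s$ and $(2/s-1)_+$. Moment matching is used on both sides: it makes two different targets indistinguishable, and it cancels the polynomial part of the finite-sample bias.
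\end{abstract}

\section{Introduction}\label{sec:introduction}

Sampling from a distribution known up to normalization is a basic algorithmic task in machine learning. For a potential $f$ on $\R^d$, the target
\begin{equation}\label{eq:classical}
\pi(dx)\propto e^{-f(x)}\,dx
\end{equation}
is the stationary law of the Langevin diffusion
\begin{equation}\label{eq:langevin}
dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t .
\end{equation}
Discretizing \eqref{eq:langevin} introduces a bias, and reducing it to $\eps$ by shrinking the step size costs a power of $1/\eps$. An accept--reject step avoids this cost. If $\nabla f$ is Lipschitz and $\pi$ satisfies a log-Sobolev inequality, then $\operatorname{polylog}(1/\eps)$ evaluations suffice \cite{FYC23,AC24}. Such \emph{high-accuracy} samplers exist even when the gradient is observed with light-tailed noise \cite{CCDR26}.

Training a wide two-layer network with noise and weight decay leads to a nonlinear version of this task \cite{MMN18,HRSS21,NWS22,Chi22}. The distribution of the neurons approaches the solution $\pi$ of
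\begin{equation}\label{eq:problem}
\min_{\mu\in\calP_2(\R^d)}\calE(\mu),\qquad \calE(\mu):=F(\mu)+\KL(\mu\|\gamma).
\end{equation}
Here $F$ is a convex energy, and the temperature and weight decay have been scaled so that $\gamma$ is the standard Gaussian measure. If $u_\mu$ denotes the first variation of $F$ at $\mu$, the minimizer is characterized by
\begin{equation}\label{eq:selfconsistent}
\pi=\pi_\pi,\qquad\text{where}\qquad \pi_\mu(dx)\propto e^{-u_\mu(x)}\,\gamma(dx).
\end{equation}
It is the stationary law of the mean-field Langevin dynamics. Equation \eqref{eq:selfconsistent} has the form \eqref{eq:classical}, except that the potential depends on the unknown target.

The usual algorithms replace $\pi$ in the potential by an empirical measure of $N$ interacting particles and bound the error by propagation of chaos \cite{CRW22,SWN23,Nit24}. Kook, Zhang, Chewi, Erdogdu and Li \cite{KZC24} studied the complexity of sampling from $\pi$ in this way. For a convex energy with a Lipschitz Wasserstein gradient, their guarantee uses about $\eps^{-2}$ particles and $\eps^{-1}$ iterations, hence $\eps^{-3}$ gradient evaluations. The particle error improves to $1/N$ for weak pairwise interactions \cite{LL23} and for sufficiently smooth, displacement convex energies \cite{AL26}. Virtual particles \cite{TNR25} and corrections of the finite-particle bias \cite{FPB26} have also been considered. Guarantees for particular algorithms leave the complexity of the problem undetermined. To our knowledge, no lower bound was available to decide whether a power of $1/\eps$ is necessary, or which power.

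There are three obstacles to answering this question. The first concerns lower bounds. Estimating an expectation to accuracy $\eps$ is known to be expensive, but even an exact sampler must be run $\eps^{-2}$ times to produce such an estimate. Hardness of estimation therefore says nothing about the cost of one sample. The lower bounds of \cite{CCDR26} do not apply either, because they rely on heavy-tailed noise and our oracle is exact.

The second obstacle is algorithmic. A particle method moves all of its $\eps^{-2}$ particles at every iteration. An optimal sampler can afford only a polylogarithmic number of queries per particle, and on most runs it cannot afford to create that many particles at all.

The third obstacle appears when one tries to exploit additional smoothness. Extrapolation in the number of particles reduces the bias, but it produces a signed combination of distributions, which is not a sampler. The sharp exponent also requires every available derivative to be used, with no loss in the number of features.

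We determine the optimal exponents for two measures of cost: the largest number of queries $\Qmax$, and the expected number $\Qavg$. Under the assumptions of \cite{KZC24}, up to logarithms and polynomial factors in the dimension,
\begin{equation}\label{eq:answer1}
\Qmax\approx\eps^{-2},\qquad \Qavg\approx\eps^{-1}.
\end{equation}
In particular, this class has no high-accuracy sampler. For energies $F(\mu)=R(\int\phi\,d\mu)$ in which $\nabla R$ has H\"older smoothness $s\ge1$, we obtain
\begin{equation}\label{eq:answer2}
\Qmax\approx\eps^{-2/s},\qquad \Qavg\approx\eps^{-(2/s-1)_+}.
\end{equation}
Thus no finite order of smoothness gives high accuracy with a fixed budget. High accuracy on average is possible exactly when $s\ge2$.

The proofs combine several established techniques. The lower bound places small bumps of the loss on a large packing, following Nemirovski's construction for the estimation of smooth functionals \cite{Nem00,KZ21}. We take the packing to be two cosets of a linear code, as in code-based secret sharing \cite{CCG07}. Their low-order moments then agree exactly, which is what an argument about a single sample requires. The general upper bound uses entropic fictitious play \cite{CRW23,NOW23} with one new particle per iteration. It is related to self-interacting dynamics \cite{DRSW23}, and we analyze it as a conditional gradient method \cite{Bac15}. The remaining upper bounds use the generalized jackknife \cite{SGO71,JH20}, randomized multilevel estimation \cite{RG15,BG15}, and the rejection step of \cite{CCDR26}. A relation between smoothness and running time like the one in \eqref{eq:answer2} is known for the exact simulation of one coin from another \cite{NP05,HNP11}.

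Section~\ref{sec:background} collects the sampling and moment-matching tools. Section~\ref{sec:main} defines the oracle model and proves \eqref{eq:answer1} and \eqref{eq:answer2}. Section~\ref{sec:example} shows that the squared hinge loss with one feature already forces average cost close to $\eps^{-1}$. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Mathematical background}\label{sec:background}

We need three groups of facts. The first concerns Gibbs measures with a known potential. The second converts an estimate of a potential with small bias into a sample with small error. The third consists of two moment-matching constructions, one for the upper bounds and one for the lower bounds.

We write $\mu(f)=\int f\,d\mu$ and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The Wasserstein distance of order one is $W_1$, and $\clip$ is the projection of $\R$ onto $[-1,1]$. Derivatives are measured in the Euclidean operator norm. We always take $0<\eps\le1/2$. The notation $\widetilde O$ hides a universal constant and a fixed power of the logarithm of the problem parameters and of the inverse accuracy.

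\subsection{Gibbs measures}

Let $u:\R^d\to\R$ be $B$-Lipschitz, and let $\gamma_u\propto e^{-u}\gamma$ be the associated probability measure. For every $\nu\in\calP_2(\R^d)$,
\begin{equation}\label{eq:gibbs}
\nu(u)+\KL(\nu\|\gamma)=\gamma_u(u)+\KL(\gamma_u\|\gamma)+\KL(\nu\|\gamma_u).
\end{equation}
Integration by parts gives $\gamma_u(|x|^2+\langle x,\nabla u\rangle)=d$, and hence
\begin{equation}\label{eq:secondmoment}
\gamma_u(|x|^2)\le M:=2d+B^2 .
\end{equation}

We compare equivalent measures through $\mathsf S(\nu,\pi):=\KL(\nu\|\pi)+\KL(\pi\|\nu)$. With $f=\log(d\nu/d\pi)$, we have $\mathsf S(\nu,\pi)=\pi(f(e^f-1))=\nu(f(1-e^{-f}))$. Put $\mathsf h(t):=\min\{t^2,|t|\}$. Pinsker's inequality and the bound $t(e^t-1)\ge\mathsf h(t)/2$ give
\begin{equation}\label{eq:huber}
4\,\TV(\nu,\pi)^2\le\mathsf S(\nu,\pi),\qquad
\max\{\pi(\mathsf h(f)),\,\nu(\mathsf h(f))\}\le2\,\mathsf S(\nu,\pi).
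\end{equation}

A measure $\pi$ satisfies the log-Sobolev inequality with constant $\Lambda$ if $\KL(\nu\|\pi)\le\frac\Lambda2\nu(|\nabla\log\frac{d\nu}{d\pi}|^2)$ for all $\nu$. We use the following known sampler as a subroutine.

\begin{thm}[{\cite[Theorem 3.4]{CCDR26}}; see also \cite{FYC23,AC24}]\label{thm:gibbs}
Suppose that $u$ is $B$-Lipschitz, that $\nabla u$ is $\beta$-Lipschitz with $\beta\ge1$, and that $\gamma_u$ satisfies the log-Sobolev inequality with constant $\Lambda$. Then a sample within total variation distance $\eps$ of $\gamma_u$ can be generated with $\widetilde O(\beta\Lambda\sqrt d)$ evaluations of $\nabla u$.
\end{thm}

This is the cited result with exact gradients and initial law $\gamma$. Its initialization condition holds because Gaussian concentration gives $1+\chi^2(\gamma\|\gamma_u)=\gamma(e^u)\gamma(e^{-u})\le e^{B^2}$.

\subsection{Rejection sampling with random weights}

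An accept--reject step does not require the value of the log-density ratio. A bounded unbiased estimate is enough. The next statement is a capped version of \cite[Theorem 3.1]{CCDR26}, which builds on the classical Poisson estimator. We recall the short proof.

\begin{prop}\label{prop:rejection}
Let $\pi_0$ be a probability measure and let $W$ be a random function with values in $[-1,1]$. A sample within total variation distance $\eps$ of the probability measure proportional to $e^{\E W(x)}\pi_0(dx)$ can be generated from at most $C\log(1/\eps)$ draws from $\pi_0$ and $C\log(1/\eps)$ independent copies of $W$. Each copy is evaluated at one of the drawn points, and $C$ is universal.
\end{prop}

\begin{proof}
In each round, draw $X\sim\pi_0$ and $N\sim\mathrm{Poisson}(2)$. Accept $X$ with probability $\prod_{j\le N}(1+W_j(X))/2$, where the $W_j$ are fresh copies of $W$. Given $X$, the acceptance probability is $e^{\E W(X)-1}\ge e^{-2}$, so the first accepted point has the stated law.

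Let $T=\lceil e^2\log(2/\eps)\rceil$. The first $T$ rounds all reject with probability at most $\eps/2$. They use more than $6T$ copies with probability at most $e^{2T(e-1)-6T}\le\eps/2$. In either event, stop and return an arbitrary point.
\end{proof}

\subsection{Moment matching}

The moments of an empirical average are polynomials in the inverse sample size. A suitable signed combination of sample sizes therefore has the same low-order moments as a deterministic vector. For an integer $r\ge1$, define
\[
\lambda_i:=\frac{(-1)^{r-i}\,i^r}{i!\,(r-i)!},\qquad i=1,\dots,r .
\]

\begin{prop}\label{prop:jackknife}
Let $\xi_n$ be the average of $n$ independent copies of a centered random vector $Z$ in a Euclidean space, with $\|Z\|\le D$. Then
\begin{equation}\label{eq:pinelis}
\bP(\|\xi_n\|\ge t)\le2e^{-nt^2/(2D^2)}.
\end{equation}
Moreover, every polynomial map $P$ of degree at most $r$ satisfies
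\begin{equation}\label{eq:jackknife}
\sum_{i=1}^r\lambda_i\,\E P(\xi_{in})=P(0).
\end{equation}
\end{prop}

\begin{proof}
The tail bound is \cite[Theorem 3.5]{Pin94}. For \eqref{eq:jackknife}, let $T$ be $j$-linear with $1\le j\le r$, and expand
\[
\E T[\xi_n,\dots,\xi_n]=n^{-j}\sum_{i_1,\dots,i_j}\E T[Z_{i_1},\dots,Z_{i_j}].
\]
Group the terms by the partition of $\{1,\dots,j\}$ induced by equal indices. A partition with $b$ blocks occurs $n(n-1)\cdots(n-b+1)$ times, and it contributes zero if it has a singleton. Only $1\le b\le j/2$ remains. The expectation is therefore a linear combination of $n^{-1},\dots,n^{-(r-1)}$, with coefficients independent of $n$.

Finally, the $r$-th finite difference of $t\mapsto t^{r-l}$ shows that $\sum_i\lambda_i=1$ and that $\sum_i\lambda_i i^{-l}=0$ for $1\le l\le r-1$.
\end{proof}

For the lower bounds we need two distributions whose moments agree to high order and whose supports are far apart. They come from the standard random coding argument.

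\begin{prop}\label{prop:codes}
For every even $n\ge64$ there are disjoint sets $\calC_0,\calC_1\subset\{-1,1\}^n$ with the following properties.
\begin{enumerate}
\item[(a)] Distinct points of $\calC_0\cup\calC_1$ differ in more than $n/10$ coordinates.
\item[(b)] Under the uniform distribution on either set, any $\lfloor n/10\rfloor$ coordinates are independent uniform signs.
\end{enumerate}
\end{prop}

\begin{proof}
Identify signs with elements of $\mathbb F_2$. Choose $G\in\mathbb F_2^{n\times n/2}$ and $v\in\mathbb F_2^n$ independently and uniformly, and set $\calC_i=\{Gz+iv:z\in\mathbb F_2^{n/2}\}$. Call a vector light if it has at most $n/10$ nonzero entries. The binary entropy of $1/10$ is less than $0.47$, so there are at most $2^{0.47n}$ light vectors.

For $(z,i)\ne0$ the vector $Gz+iv$ is uniform. One of these vectors is light with probability at most $2\cdot2^{-0.03n}$. Some nonzero light $w$ satisfies $w^\top G=0$ with probability at most $2^{-0.03n}$. Since $3\cdot2^{-0.03n}<1$, both events can be avoided. Avoiding the first gives disjointness and (a). Avoiding the second makes any $\lfloor n/10\rfloor$ rows of $G$ linearly independent, which gives (b).
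\end{proof}

\section{Complexity results}\label{sec:main}

We first explain where the exponents come from. Suppose that $F(\mu)=R(\mu(\phi))$ for a vector of features $\phi$. Then $\pi\propto e^{-\langle g_*,\phi\rangle}\gamma$, where $g_*=\nabla R(y_*)$ and $y_*=\pi(\phi)$. With $n$ evaluations of $\phi$, one expects to locate $y_*$ up to a random error $\xi$ of size $n^{-1/2}$. If $\nabla R$ has smoothness $s$, then
\begin{equation}\label{eq:heuristic}
\nabla R(y_*+\xi)-g_*=
\underbrace{\sum_{1\le j<s}\frac1{j!}D^{j+1}R(y_*)[\xi,\dots,\xi]}_{\text{polynomial part}}
+\underbrace{O(n^{-s/2})}_{\text{remainder}} .
\end{equation}
By Proposition~\ref{prop:rejection}, a sampler is affected only by the mean of this error. Proposition~\ref{prop:jackknife} removes the mean of the polynomial part. The remainder, however, can depend on information that $n$ queries do not reveal. This suggests a budget of $n=\eps^{-2/s}$. A correction of size $\eps$ needs to be computed only with probability about $\eps$, which suggests an average cost of $\eps\cdot\eps^{-2/s}$.

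To make this precise, we fix the access that an algorithm has to $F$. A first variation of $F$ is a family of functions $u_\mu$ such that
\[
F(\nu)-F(\mu)=\int_0^1(\nu-\mu)\big(u_{(1-t)\mu+t\nu}\big)\,dt ,
\]
normalized by $\mu(u_\mu)=0$. The vector field $\nabla u_\mu$ is the Wasserstein gradient of $F$.

\begin{defi}[Oracles and cost]\label{def:oracle}
A sampler is a randomized algorithm that makes adaptive queries and returns a point of $\R^d$.

Its $j$-th query to the \emph{mean-field oracle} consists of a point $x_j$ and a probability measure $\mu$ supported on $\{x_1,\dots,x_j\}$. The answer is $(F(\mu),u_\mu(x_j),\nabla u_\mu(x_j))$.

When $F(\mu)=R(\mu(\phi))$, we also consider the \emph{feature oracle}. The sampler then knows $R$, and a query at $x$ returns $(\phi(x),D\phi(x))$.

A sampler is $\eps$-accurate on a class of energies if, for every energy in the class, its output law is within total variation distance $\eps$ of the minimizer of \eqref{eq:problem}. We let $\Qmax(\eps)$ be the least $q$ such that some $\eps$-accurate sampler never makes more than $q$ queries. We let $\Qavg(\eps)$ be the infimum of all $q$ such that some $\eps$-accurate sampler makes at most $q$ queries in expectation on every energy in the class.
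\end{defi}

One step of an $N$-particle method costs at most $2N$ mean-field queries: $N$ to introduce the positions and $N$ to evaluate the forces. The model thus agrees with the usual count of gradient evaluations. The feature oracle is at least as strong, because the $j$-th mean-field answer can be computed from $R$ and the feature answers at $x_1,\dots,x_j$.

\subsection{Main results}

Our first class consists of the energies satisfying Assumptions 5--8 of \cite{KZC24}.

\begin{assumption}\label{ass:general}
The energy $F:\calP_2(\R^d)\to\R$ has a first variation that is differentiable in $x$. For given constants $\beta,B,\Lambda\ge1$, the following hold for all $\mu,\nu\in\calP_2(\R^d)$ and $x,y\in\R^d$.
\begin{enumerate}
\item[(A1)] The function $t\mapsto F((1-t)\mu+t\nu)$ is convex.
\item[(A2)] $|\nabla u_\mu(x)-\nabla u_\nu(y)|\le\beta\,(|x-y|+W_1(\mu,\nu))$.
\item[(A3)] $|\nabla u_\mu(x)|\le B$.
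\item[(A4)] The measure $\pi_\mu$ satisfies the log-Sobolev inequality with constant $\Lambda$.
\end{enumerate}
\end{assumption}

\begin{rmk}\label{rmk:minimizer}
By (A2), the function $u_{(1-t)\mu+t\nu}-u_\mu$ is Lipschitz with constant $\beta tW_1(\mu,\nu)$. Together with (A1), this gives
\begin{equation}\label{eq:smooth}
0\le F(\nu)-F(\mu)-(\nu-\mu)(u_\mu)\le\tfrac\beta2W_1(\mu,\nu)^2 .
\end{equation}
A minimizer of $\calE$ exists, since $F$ is Lipschitz for $W_1$, while $\KL(\cdot\|\gamma)$ dominates $W_1(\cdot,\gamma)^2/2$ and has compact sublevel sets. By \eqref{eq:gibbs}, \eqref{eq:smooth} and convexity of the entropy,
\[
\calE((1-h)\mu+h\pi_\mu)\le\calE(\mu)-h\,\KL(\mu\|\pi_\mu)+O(h^2),
\]
so every minimizer solves \eqref{eq:selfconsistent}. Conversely, a solution $\pi$ of \eqref{eq:selfconsistent} satisfies $\calE(\nu)\ge\calE(\pi)+\KL(\nu\|\pi)$ and is the unique minimizer.
\end{rmk}

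The second class measures smoothness in the measure argument.

\begin{assumption}\label{ass:smooth}
Let $s\ge1$ and $L\ge1$ be given, and put $r=\lceil s\rceil$. The energy is $F(\mu)=R(\mu(\phi))$, with an arbitrary number $m$ of features, where the following hold.
\begin{enumerate}
\item[(B1)] The map $\phi:\R^d\to\R^m$ is $C^2$, and $|\phi|$, $\|D\phi\|$ and $\|D^2\phi\|$ are at most $1$.
\item[(B2)] The loss $R:\R^m\to\R$ is convex and $C^r$. On the closed unit ball, $\|D^jR\|\le L$ for $1\le j\le r$, and
\[
\|D^rR(y)-D^rR(y')\|\le L|y-y'|^{s+1-r}.
\]
\end{enumerate}
\end{assumption}

\begin{rmk}\label{rmk:inclusion}
The empirical risk of a two-layer network has this form, with one feature for each training point. Here $u_\mu=\langle\nabla R(\mu(\phi)),\phi-\mu(\phi)\rangle$. Hence Assumption~\ref{ass:smooth} implies Assumption~\ref{ass:general} with $\beta=B=L$ and, by the Holley--Stroock perturbation principle, $\Lambda=e^{2L}$.
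\end{rmk}

\begin{thm}[General energies]\label{thm:general}
Consider the energies satisfying Assumption~\ref{ass:general}, with the mean-field oracle.
\begin{enumerate}
\item[(i)] For all values of the parameters,
\[
\Qmax(\eps)=\widetilde O\left(\frac{\beta^2\Lambda(d+B^2)\sqrt d}{\eps^{2}}\right),\qquad
\Qavg(\eps)=\widetilde O\left(\frac{\beta^2\Lambda(d+B^2)\sqrt d}{\eps}\right).
\]
\item[(ii)] Let $\beta,B\ge2$ and $\Lambda\ge e^4$. There is a universal $c>0$ such that, for $\eps\le c$ and $d\ge2\log_2(1/\eps)+2$,
\[
\Qmax(\eps)\ge\frac{c\,\eps^{-2}}{\log^6(1/\eps)},\qquad
\Qavg(\eps)\ge\frac{c\,\eps^{-1}}{\log^6(1/\eps)} .
\]
\end{enumerate}
\end{thm}

\begin{thm}[Smooth losses]\label{thm:smooth}
Consider the energies satisfying Assumption~\ref{ass:smooth}, with the feature oracle.
\begin{enumerate}
\item[(i)] There is $C=C(s,L)$, independent of $d$ and $m$, such that
\[
\Qmax(\eps)\le C\eps^{-2/s}\log(1/\eps),\qquad
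\Qavg(\eps)\le C\eps^{-(2/s-1)_+}\log^3(1/\eps).
\]
\item[(ii)] Let $L\ge2$. There is $c=c(s)>0$ such that, for $\eps\le c$ and $d\ge2\log_2(1/\eps)+2$,
\[
\Qmax(\eps)\ge\frac{c\,\eps^{-2/s}}{\log^6(1/\eps)},\qquad
\Qavg(\eps)\ge\frac{c\,\eps^{1-2/s}}{\log^6(1/\eps)} .
\]
\end{enumerate}
\end{thm}

When $d$ is of order $\log(1/\eps)$ and the other parameters are fixed, the two parts of Theorem~\ref{thm:general} match up to logarithms. A polynomial obstruction is also present in every fixed dimension $d\ge2$. There the proof gives
\begin{equation}\label{eq:fixed_d}
\Qmax(\eps)\ge c(s,d)\,\eps^{-\frac2s\cdot\frac{d-1}{d+3}}
\end{equation}
for small $\eps$, with $s=1$ in the setting of Theorem~\ref{thm:general}(ii).

\subsection{Proof of the lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorems~\ref{thm:general}(ii) and~\ref{thm:smooth}(ii)]
The feature oracle simulates the mean-field oracle. By Remark~\ref{rmk:inclusion}, it therefore suffices to prove Theorem~\ref{thm:smooth}(ii) with $L=2$; the case $s=1$ gives Theorem~\ref{thm:general}(ii). Constants below depend only on $s$.

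\medskip\noindent\emph{Step 1: the features.}
Write $x=(x_0,x_1,\dots,x_{d-1})$. Fix an integer $1\le p\le d-1$ and an even $b\ge2$ with $n:=b^p\ge64$. Let $\Phi$ be the standard normal distribution function. Choose a smooth $\chi:\R\to[0,1]$ that is compactly supported in $(0,1)$, equals $1$ on $[\frac1{4p},1-\frac1{4p}]$, and satisfies $|\chi'|\le Cp$ and $|\chi''|\le Cp^2$. Enumerate the functions
\[
x\mapsto\prod_{i=1}^p\chi\big(b\,\Phi(x_i)-j_i\big),\qquad (j_1,\dots,j_p)\in\{0,\dots,b-1\}^p,
\]
as $\psi_1,\dots,\psi_n$. Their supports are disjoint, and they all have the same law under $\gamma$. Since $(1-\frac1{2p})^p\ge\frac12$,
\begin{equation}\label{eq:cells}
\frac1{2n}\le\gamma(\psi_j)\le\frac1n .
\end{equation}
Their gradients and Hessians have norm at most $Cp^3b^2$. Set $a:=c_0/(p^3b^2)$, with a universal $c_0$ so small that $a\psi_j$ and its first two derivatives are bounded by $1/2$. For $\sigma\in\{-1,1\}^n$, define
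\[
\phi_\sigma(x):=\big(\tfrac12\sin x_0,\ a\sigma_1\psi_1(x),\dots,a\sigma_n\psi_n(x)\big)\in\R^{1+n}.
\]
These features satisfy (B1). The answer to a query depends on at most one coordinate of $\sigma$, and the query point determines which one.

\medskip\noindent\emph{Step 2: the loss.}
Let $\Psi=\sum_j\psi_j$, which takes values in $[0,1]$, and consider the scalar equation
\begin{equation}\label{eq:theta}
\theta=\frac an\,\frac{\gamma(\Psi e^{-a\theta\Psi})}{\gamma(e^{-a\theta\Psi})}.
\end{equation}
For $\theta\in[0,a/n]$, the right side lies in $[\frac a{4n},\frac an]$ by \eqref{eq:cells}. By continuity there is a solution $\theta$ in the latter interval. Put
\[
y_\sigma:=(0,\theta\sigma),\qquad \rho:=\theta\sqrt{n/10},\qquad\text{so that}\qquad \frac a{13\sqrt n}\le\rho\le1 .
\]
Take $\calC_0,\calC_1$ from Proposition~\ref{prop:codes}. By property (a), the points $y_\sigma$ with $\sigma\in\calC_0\cup\calC_1$ are more than $2\rho$ apart.

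Let $\zeta$ be a fixed smooth function equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Set $\Theta(z)=z_0\,\zeta(|z|^2)$ for $z\in\R^{1+n}$. By the chain rule, each derivative of $\Theta$ is bounded independently of $n$. For a small $\kappa\in(0,1]$, define
\[
R(y):=\frac12|y|^2-\kappa\rho^{s+1}\sum_{\sigma\in\calC_1}\Theta\Big(\frac{y-y_\sigma}\rho\Big).
\]
The summands have disjoint supports, so the $j$-th derivative of the perturbation has norm at most $C_j\kappa\rho^{s+1-j}$. This is at most $C\kappa$ for $j\le\max\{r,2\}$. With $\alpha=s+1-r\in(0,1]$, the increment of its $r$-th derivative between $y$ and $y'$ is at most
\[
C\kappa\min\{\rho^\alpha,\ \rho^{\alpha-1}|y-y'|\}\le C\kappa|y-y'|^\alpha .
\]
We can thus fix $\kappa=\kappa(s)$ so that $R$ is convex and satisfies (B2) with $L=2$. This one loss is used for every $\sigma$. For $\sigma\in\calC_i$, it satisfies
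\begin{equation}\label{eq:localgradient}
\nabla R(y)=y-(i\kappa\rho^s,0,\dots,0)\qquad\text{whenever }|y-y_\sigma|\le\rho/2 .
\end{equation}

\medskip\noindent\emph{Step 3: the two targets.}
Let $J(t)$ be the mean of $\frac12\sin x_0$ under the probability measure proportional to $e^{\frac t2\sin x_0}\gamma$. The function $J$ is odd, and its derivative is the corresponding variance. Hence, for a universal $c_1>0$,
\begin{equation}\label{eq:J}
c_1\le J'(t)\le\tfrac14,\qquad |t|\le1 .
\end{equation}
Let $t_i$ solve $t_i+J(t_i)=i\kappa\rho^s$. Then $t_0=0$ and $\frac45\kappa\rho^s\le t_1\le\kappa\rho^s$. Define
\[
\pi^{(i)}\propto\exp\big(\tfrac{t_i}2\sin x_0-a\theta\Psi\big)\,\gamma,\qquad i=0,1 .
\]
Fix $\sigma\in\calC_i$. Under $\pi^{(i)}$, the coordinate $x_0$ is independent of the others, and all the $\psi_j$ have the same mean. Equation \eqref{eq:theta} therefore gives
\[
\pi^{(i)}(\phi_\sigma)=(J(t_i),\theta\sigma).
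\]
This point is within $\rho/4$ of $y_\sigma$. By \eqref{eq:localgradient}, the gradient of $R$ there is $g=(-t_i,\theta\sigma)$. Since $\sigma_j^2=1$,
\[
\langle g,\phi_\sigma\rangle=-\tfrac{t_i}2\sin x_0+a\theta\Psi .
\]
So $\pi^{(i)}$ solves \eqref{eq:selfconsistent}, and it is the target for \emph{every} $\sigma\in\calC_i$. The function $\frac12\sin x_0$ has oscillation $1$, so
\begin{equation}\label{eq:separation}
\TV(\pi^{(0)},\pi^{(1)})\ge J(t_1)\ge3\eps_{p,b},\qquad
\eps_{p,b}:=c_2\,\big(p^3b^2\sqrt n\big)^{-s},
\end{equation}
for some $c_2=c_2(s)\in(0,1)$.

\medskip\noindent\emph{Step 4: indistinguishability.}
Take an $\eps$-accurate sampler with $\eps\le\eps_{p,b}$. Let $T$ be its number of queries, $X$ its output, and $q=\lfloor n/10\rfloor$. Write $\bP_i$ for probability when $\sigma$ is uniform on $\calC_i$.

Fix the internal randomness, and follow the sampler until it stops or attempts query $q+1$. This is a decision tree of depth at most $q$ in the coordinates of $\sigma$. By property (b), each leaf has the same probability under $\bP_0$ and $\bP_1$. Consequently, neither $\bP_i(X\in\cdot\,,\,T\le q)$ nor $\bP_i(T>q)$ depends on $i$. The two laws of $X$ are therefore within distance $\bP_0(T>q)$ of each other.

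By Step 3, the law of $X$ under $\bP_i$ is also within distance $\eps$ of $\pi^{(i)}$. Using \eqref{eq:separation}, we obtain $\bP_0(T>q)\ge3\eps_{p,b}-2\eps\ge\eps$. Hence
\begin{equation}\label{eq:lower}
\Qmax(\eps)\ge n/10,\qquad \Qavg(\eps)\ge n\eps/10 .
\end{equation}

Now take $b=2$, and let $p$ be the largest integer with $\eps_{p,2}\ge\eps$. For small $\eps$ we have $n\ge64$. Also $2^p\le\eps^{-2/s}\le\eps^{-2}$, so $p\le d-1$. Maximality of $p$ gives $n\ge c\,\eps^{-2/s}/\log^6(1/\eps)$, and \eqref{eq:lower} proves the theorem. To obtain \eqref{eq:fixed_d}, take instead $p=d-1$ and the largest even $b$ with $\eps_{p,b}\ge\eps$.
\end{proof}

\subsection{Proof of the upper bounds for general energies}

The basic iteration adds one particle at a time and never moves it again. Starting from $\mu_0=\delta_0$, set
\begin{equation}\label{eq:iteration}
X_k\sim\pi_{\mu_k},\qquad \mu_{k+1}=(1-h_k)\mu_k+h_k\delta_{X_k},\qquad h_k=\frac2{k+2},
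\end{equation}
for $k=0,\dots,K-1$. Let $I$ be an independent index with $\bP(I=k)=\alpha_k:=\frac{2(k+1)}{K(K+1)}$.

\begin{prop}\label{prop:iteration}
Under Assumption~\ref{ass:general}, with $M=2d+B^2$,
\[
\E\,\mathsf S(\pi_{\mu_I},\pi)\le\frac{8\beta M}{K+1}.
\]
\end{prop}

\begin{proof}
Abbreviate $u_k=u_{\mu_k}$ and $\pi_k=\pi_{\mu_k}$. The atomic measures $\mu_k$ have infinite entropy, so we track the entropy separately:
\[
H_0=0,\qquad H_{k+1}=(1-h_k)H_k+h_k\KL(\pi_k\|\gamma),\qquad \Delta_k:=\E[F(\mu_k)+H_k]-\calE(\pi).
\]
By \eqref{eq:smooth},
\[
F(\mu_{k+1})\le F(\mu_k)+h_k(\delta_{X_k}-\mu_k)(u_k)+\tfrac\beta2h_k^2\,W_1(\delta_{X_k},\mu_k)^2,
\]
and \eqref{eq:secondmoment} gives $\E W_1(\delta_{X_k},\mu_k)^2\le4M$. Given the past, $u_k(X_k)$ has mean $\pi_k(u_k)$. Moreover, \eqref{eq:gibbs} and the first inequality in \eqref{eq:smooth} give
\begin{align*}
F(\mu_k)+(\pi_k-\mu_k)(u_k)+\KL(\pi_k\|\gamma)
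&=F(\mu_k)+(\pi-\mu_k)(u_k)+\KL(\pi\|\gamma)-\KL(\pi\|\pi_k)\\
&\le\calE(\pi)-\KL(\pi\|\pi_k).
\end{align*}
It follows that
\[
\Delta_{k+1}\le(1-h_k)\Delta_k-h_k\,\E\KL(\pi\|\pi_k)+2\beta Mh_k^2 .
\]
Multiply by $(k+1)(k+2)/2$, sum over $k<K$, and divide by $K(K+1)/2$. The terms $\Delta_k$ telescope, leaving
\begin{equation}\label{eq:telescoped}
\Delta_K+\sum_{k<K}\alpha_k\,\E\KL(\pi\|\pi_k)\le\frac{8\beta M}{K+1}.
\end{equation}

It remains to bound $\Delta_K$ from below. We have $\mu_K=\sum_k\alpha_k\delta_{X_k}$ and $H_K=\sum_k\alpha_k\KL(\pi_k\|\gamma)$. Use $F(\mu_K)\ge F(\pi)+(\mu_K-\pi)(u_\pi)$, and then \eqref{eq:gibbs} with $u=u_\pi$:
\[
\Delta_K\ge\sum_{k<K}\alpha_k\,\E\big[(\pi_k-\pi)(u_\pi)+\KL(\pi_k\|\gamma)-\KL(\pi\|\gamma)\big]
=\sum_{k<K}\alpha_k\,\E\KL(\pi_k\|\pi).
\]
Inserting this in \eqref{eq:telescoped} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
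It suffices to reach error $C\eps$ with $C$ universal. We describe two samplers using exact draws from the measures $\pi_\mu$. In both, the number of draws has a deterministic bound $D$ that is polynomial in $\beta$, $M$ and $1/\eps$. We implement each draw by Theorem~\ref{thm:gibbs} with accuracy $\eps/D$. Coupling the draws one at a time shows that this changes the output law by at most $\eps$. Each draw then costs $\widetilde O(\beta\Lambda\sqrt d)$ queries, including one query to make the new point available as an atom. So we only need to count draws.

\medskip\noindent\emph{Fixed budget.}
Run \eqref{eq:iteration} with $K=\lceil2\beta M/\eps^2\rceil$ and return $X_I$. Its law is $\E\pi_{\mu_I}$. By convexity, \eqref{eq:huber} and Proposition~\ref{prop:iteration}, this law is within distance $\eps$ of $\pi$.

\medskip\noindent\emph{Average cost: the sampler.}
Set
\[
\eta=\frac{\eps}{\log(2/\eps)},\qquad K_0=\Big\lceil\frac{16\beta M}\eta\Big\rceil,\qquad \ell_*=\lceil\log_2(1/\eta)\rceil .
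\]
A run of level $\ell$ is a run of \eqref{eq:iteration} with $K=2^\ell K_0$. It defines the random function $f_\ell=\log(d\pi_{\mu_I}/d\pi)$. By \eqref{eq:huber} and Proposition~\ref{prop:iteration},
\begin{equation}\label{eq:levels}
\E\,\pi(\mathsf h(f_\ell))\le\eta2^{-\ell}.
\end{equation}

First make a pilot run of level $0$. Denote its Gibbs measure by $\pi^\circ$, put $f^\circ=\log(d\pi^\circ/d\pi)$, and draw a reference point $Y\sim\pi^\circ$. Next define a random function $V$, independent of the pilot and of $Y$, from fresh runs:
\[
V=f_0+2^\ell(f_\ell-f_{\ell-1})\quad\text{with probability }2^{-\ell},\qquad \ell=1,\dots,\ell_*,
\]
and $V=f_0$ with the remaining probability. Keeping the pilot and $Y$ fixed, apply Proposition~\ref{prop:rejection} with proposal $\pi^\circ$ and
\[
W(x)=\clip\big[(V-f^\circ)(x)-(V-f^\circ)(Y)\big].
\]
Each $f_\ell$ equals $u_\pi-u_{\mu_I}$ up to a constant. The unknown $u_\pi$ cancels in $V-f^\circ$, and the constants cancel when the value at $Y$ is subtracted. Once the runs are made, $W(x)$ can thus be evaluated with a bounded number of queries.

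One copy of $V$ uses at most $K_0(1+2\ell_*)$ draws in expectation, because its level is chosen independently. The expected total number of draws is therefore $O(K_0\ell_*\log(1/\eps))=\widetilde O(\beta M/\eps)$.

\medskip\noindent\emph{Average cost: the error.}
The bias and the effect of clipping are both controlled by the deterministic function
\[
\omega(x):=|\E V(x)|+\E\big(|V(x)|-\tfrac14\big)_+ .
\]
By telescoping, $\E V=\E f_{\ell_*}$. Since $|t|\le\sqrt{\mathsf h(t)}+\mathsf h(t)$ and $2^{-\ell_*}\le\eta$, estimate \eqref{eq:levels} gives $\pi(|\E V|)\le2\eta$. For the second term, split the threshold $\frac14$ equally among the three summands of $V$, and use
\[
2^{-\ell}\big(2^\ell|t|-\tfrac1{12}\big)_+\le12\cdot2^\ell\,\mathsf h(t),\qquad \ell\ge0 .
\]
By \eqref{eq:levels}, the base term contributes at most $12\eta$ and each level at most $36\eta$. Hence
\begin{equation}\label{eq:omega}
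\pi(\omega)\le50\,\ell_*\eta\le C\eps .
\end{equation}

Let $A=\{|f^\circ|\le\frac14\}$. By \eqref{eq:huber} and Markov's inequality,
\begin{equation}\label{eq:goodset}
\E[\pi(A^c)+\pi^\circ(A^c)]\le32\eta .
\end{equation}
Write $\overline W$ for the mean of $W$ given the pilot and $Y$. If $x,Y\in A$, clipping changes the bracket in the definition of $W$ by at most $(|V(x)|-\frac14)_++(|V(Y)|-\frac14)_+$. Therefore
\[
\big|\overline W(x)-\big(f^\circ(Y)-f^\circ(x)\big)\big|\le\omega(x)+\omega(Y).
\]
For $Y\in A$, compare the two finite measures
\[
e^{\overline W}\pi^\circ\qquad\text{and}\qquad e^{f^\circ(Y)-f^\circ}\pi^\circ=e^{f^\circ(Y)}\pi .
\]
Both have mass in $[e^{-1},e]$. On $A$, both exponents lie in $[-1,1]$, and $\pi^\circ\le e^{1/4}\pi$. After normalization, their total variation distance is thus at most
\[
C\big[\pi(A^c)+\pi^\circ(A^c)+\pi(\omega)+\omega(Y)\big].
\]
Finally, $\bP(Y\notin A)=\E\pi^\circ(A^c)$ and $\E[\omega(Y)\mathbf 1_{Y\in A}]\le e^{1/4}\pi(\omega)$. Averaging over $Y$ and the pilot, and using \eqref{eq:omega} and \eqref{eq:goodset}, bounds the error of the sampler by $C\eps$.
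\end{proof}

\subsection{Proof of the upper bounds for smooth losses}

In this subsection, constants depend only on $s$ and $L$. Of (B1), only the bound $|\phi|\le1$ is used.

We replace $\gamma$ in \eqref{eq:problem} by an empirical measure and expand the resulting solution. For a probability measure $\nu$ and $g\in\R^m$, let $\nu^g\propto e^{-\langle g,\phi\rangle}\nu$. Consider the equation
\begin{equation}\label{eq:dual}
g=\nabla R\big(\nu^g(\phi)\big).
\end{equation}
Brouwer's theorem gives a solution with $|g|\le L$. If $g_*$ is a solution for $\nu=\gamma$, then $\pi=\gamma^{g_*}$, and $w:=d\pi/d\gamma$ takes values in $[e^{-2L},e^{2L}]$. With $\bar\phi=(1,\phi)$, we lift $\nu$ to the tensor
\[
\xi(\nu):=\int w\,\bar\phi^{\otimes r}\,d(\nu-\gamma),
\]
measured in the Hilbert--Schmidt norm. The integrand has norm at most $C$. This lift is used only in the analysis.

\begin{prop}\label{prop:expansion}
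Equation \eqref{eq:dual} has a unique solution $g(\nu)$. There is a polynomial map $P$ of degree at most $r-1$, with $P(0)=0$, such that for every probability measure $\nu$,
\[
|g(\nu)-g_*|\le C\|\xi(\nu)\|,\qquad
\big|g(\nu)-g_*-P(\xi(\nu))\big|\le C\|\xi(\nu)\|^s .
\]
\end{prop}

\begin{proof}
\emph{Stability.} Let $g$ and $\tilde g$ solve \eqref{eq:dual} for $\nu$ and $\tilde\nu$, and put
\[
v=g-\tilde g,\qquad y=\nu^g(\phi)-\tilde\nu^{\tilde g}(\phi),\qquad e=\nu^{\tilde g}(\phi)-\tilde\nu^{\tilde g}(\phi).
\]
The derivative of $g\mapsto\nu^g(\phi)$ is $-\operatorname{Cov}_{\nu^g}(\phi)$. Hence $y=e-\Gamma v$ for a symmetric matrix $0\preceq\Gamma\preceq I$. Convexity of $R$ gives $\langle v,y\rangle\ge0$, so $|\Gamma v|^2\le\langle v,\Gamma v\rangle\le|v||e|$. Consequently $|v|\le L|y|\le L|e|+L\sqrt{|v||e|}$, which implies
\[
|v|\le(L^2+2L)|e|.
\]
The choice $\tilde\nu=\nu$ proves uniqueness.

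From now on take $\tilde\nu=\gamma$, and write $\xi=\xi(\nu)$ and $y_*=\pi(\phi)$. For $1\le j\le r$, set
\[
\Sigma_j=\pi(\bar\phi^{\otimes j}),\qquad \xi_j=\int w\,\bar\phi^{\otimes j}\,d(\nu-\gamma).
\]
The first coordinate of $\bar\phi$ is $1$, so each $\xi_j$ is a block of $\xi$. We have
\[
e=\frac{(\nu-\gamma)\big(w(\phi-y_*)\big)}{\nu(w)},\qquad \nu(w)\ge e^{-2L},\qquad |\nu(w)-1|\le\|\xi\| .
\]
Thus $|e|$, $|v|$ and $|y|$ are at most $C\|\xi\|$. This proves the first estimate. It also proves the second when $s=1$, with $P=0$.

\emph{Expansion.} Let $s>1$. Put $v_0=\log\nu(we^{-\langle v,\phi\rangle})$ and $z=(v_0,v)$. Then $|v_0|\le|v|+|\log\nu(w)|\le C\|\xi\|$, and $\nu^g=we^{-\langle z,\bar\phi\rangle}\nu$. Expand the exponential in $\nu^g(\bar\phi)$, and expand $\nabla R$ at $y_*$. Since $\|\xi\|\le C$ and $r\ge s$, we obtain
\begin{align*}
(1,y_*+y)&=\sum_{j=0}^{r-1}\frac{(-1)^j}{j!}(\Sigma_{j+1}+\xi_{j+1})[z^{\otimes j}]+O(\|\xi\|^s),\\
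v&=\sum_{j=1}^{r-1}\frac1{j!}D^{j+1}R(y_*)[y^{\otimes j}]+O(\|\xi\|^s).
\end{align*}
The term $\Sigma_1=(1,y_*)$ cancels. Move the terms that are linear in $U:=(v_0,v,y)$ and free of $\xi$ to the left. With $H=D^2R(y_*)$, the system takes the form
\[
v_0+\langle y_*,v\rangle=b_0,\qquad y+v_0y_*+\pi(\phi\phi^\top)v=b_1,\qquad v-Hy=b_2 .
\]
Eliminating $v_0$ and $y$ gives $(I+H\Gamma_*)v=b_2+H(b_1-b_0y_*)$, where $\Gamma_*=\operatorname{Cov}_\pi(\phi)$. Both $H$ and $\Gamma_*$ are positive semidefinite, so
\[
(I+H\Gamma_*)^{-1}=I-H^{1/2}\big(I+H^{1/2}\Gamma_*H^{1/2}\big)^{-1}H^{1/2}\Gamma_*
\]
has norm at most $1+L$. The linear system therefore has an inverse of norm at most $C$, and
\[
U=\mathcal L\xi+\mathcal N(U,\xi)+O(\|\xi\|^s).
\]
Here $\mathcal L$ is linear, and $\mathcal N$ is a sum of at most $C$ multilinear terms, each with between $2$ and $r$ arguments. These maps have norm at most $C$ and do not depend on $\nu$.

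Define $P_0=0$ and $P_{j+1}(\xi)=\mathcal L\xi+\mathcal N(P_j(\xi),\xi)$. For $j\le r$, both $U$ and $P_j(\xi)$ are $O(\|\xi\|)$, so
\[
|U-P_{j+1}(\xi)|\le C\|\xi\|\,|U-P_j(\xi)|+C\|\xi\|^s .
\]
By induction, $|U-P_j(\xi)|\le C\|\xi\|^{\min\{j+1,s\}}$. The polynomial $P_{r-1}$ has bounded degree and multilinear coefficients of bounded norm, so its terms of degree at least $r$ are $O(\|\xi\|^s)$. Discard them, and let $P$ be the $v$-component of what remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(i)]
Let $\gamma_n$ be the empirical measure of $n$ independent standard Gaussian points. Computing $g(\gamma_n)$ takes $n$ queries. The tensor $\xi(\gamma_n)$ is an average of independent, identically distributed, bounded, centered vectors, so Proposition~\ref{prop:jackknife} applies to it. In particular, $\E\|\xi(\gamma_n)\|^s\le Cn^{-s/2}$. It again suffices to reach error $C\eps$.

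\medskip\noindent\emph{From an estimator to a sampler.}
Suppose that we can generate a random vector $\hat g$ with
\begin{equation}\label{eq:estimator}
|\E\hat g-g_*|\le C\eps,\qquad \E\big(|\hat g-g_*|-\tfrac12\big)_+\le C\eps .
\end{equation}
Let $n_0=\lceil C_0\log(1/\eps)\rceil$ with $C_0$ large, and compute a pilot $g^\circ=g(\gamma_{n_0})$. By Proposition~\ref{prop:expansion} and \eqref{eq:pinelis}, we have $|g^\circ-g_*|\le\frac12$ with probability at least $1-\eps$. Condition on such a pilot, and apply Proposition~\ref{prop:rejection} with
\[
\pi_0=\gamma^{g^\circ},\qquad W(x)=\clip\langle g^\circ-\hat g,\phi(x)\rangle .
\]
By \eqref{eq:estimator}, $\E W$ is uniformly within $C\eps$ of $\langle g^\circ-g_*,\phi\rangle$. The output law is therefore within $C\eps$ of $\gamma^{g_*}=\pi$.

To draw from $\pi_0$, propose $x\sim\gamma$ and accept with probability $e^{-L-\langle g^\circ,\phi(x)\rangle}\ge e^{-2L}$. With a cap of $C\log(1/\eps)$ proposals, each draw fails with probability at most $\eps^2$. Altogether, the sampler uses at most $C\log(1/\eps)$ copies of $\hat g$ and $C\log^2(1/\eps)$ further queries.

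\medskip\noindent\emph{Fixed budget.}
Let $n=\lceil\eps^{-2/s}\rceil$ and
\[
\hat g=\sum_{i=1}^r\lambda_i\,g(\gamma_{in}).
\]
Insert the expansion of Proposition~\ref{prop:expansion}. By \eqref{eq:jackknife}, the polynomial terms have total mean zero, so $|\E\hat g-g_*|\le Cn^{-s/2}\le C\eps$. Also $|\hat g|\le C$, and $|\hat g-g_*|>\frac12$ with probability at most $Ce^{-cn}\le C\eps$. Hence \eqref{eq:estimator} holds, and each copy costs at most $C\eps^{-2/s}$ queries.

\medskip\noindent\emph{Average cost.}
Assumption~\ref{ass:smooth} with $s>2$ implies the same assumption with $s=2$. We may thus take $1\le s\le2$, so that $P$ is linear. For $\ell\ge0$, let $\nu'$ and $\nu''$ be independent copies of $\gamma_{2^\ell n_0}$, and set
\[
D_\ell=g\Big(\frac{\nu'+\nu''}2\Big)-\frac{g(\nu')+g(\nu'')}2 .
\]
The constant and linear terms of the expansion cancel, so
\begin{equation}\label{eq:antithetic}
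|D_\ell|\le C\big(\|\xi(\nu')\|^s+\|\xi(\nu'')\|^s\big).
\end{equation}
Let $\ell_*=\lceil\frac2s\log_2(1/\eps)\rceil$ and $p_\ell=\frac14\,2^{-\ell s/2}$, so that $\sum_\ell p_\ell<1$. Using fresh points, define
\[
\hat g=g(\gamma_{n_0})+D_\ell/p_\ell\quad\text{with probability }p_\ell,\qquad \ell=0,\dots,\ell_*-1,
\]
and $\hat g=g(\gamma_{n_0})$ with the remaining probability.

The means telescope to $\E\hat g=\E g(\gamma_{2^{\ell_*}n_0})$. Since $P$ is linear, this is within $C2^{-\ell_*s/2}\le C\eps$ of $g_*$. Given the level, \eqref{eq:antithetic} yields
\[
|\hat g-g_*|\le C\Big(\|\xi(\gamma_{n_0})\|+\big(2^{\ell/2}\|\xi(\nu')\|\big)^s+\big(2^{\ell/2}\|\xi(\nu'')\|\big)^s\Big).
\]
By \eqref{eq:pinelis}, each of $\|\xi(\gamma_{n_0})\|$, $2^{\ell/2}\|\xi(\nu')\|$ and $2^{\ell/2}\|\xi(\nu'')\|$ exceeds $t$ with probability at most $2e^{-cn_0t^2}$. Thus $|\hat g-g_*|$ has a bounded second moment and exceeds $\frac12$ with probability at most $Ce^{-cn_0}$. For $C_0$ large, the Cauchy--Schwarz inequality gives the second part of \eqref{eq:estimator}.

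The expected cost of one copy is
\[
n_0+\sum_{\ell<\ell_*}p_\ell\,2^{\ell+1}n_0\le Cn_0\,\ell_*\,2^{\ell_*(1-s/2)}\le C\eps^{1-2/s}\log^2(1/\eps).
\]
Multiplying by the number of copies completes the proof.
\end{proof}

\section{A solvable example}\label{sec:example}

The loss in Section~\ref{sec:lower} was built from a code and uses many features. Neither property is needed to rule out high accuracy. Consider the squared hinge loss of a single scalar feature,
\begin{equation}\label{eq:hinge}
F(\mu)=\tfrac12\big(\mu(\phi)\big)_+^2 ,
\end{equation}
with $\phi$ satisfying (B1). Up to an affine change of the feature, this is the risk of a network on one training point. It satisfies Assumption~\ref{ass:smooth} with $s=L=m=1$.

\begin{prop}\label{prop:hinge}
There is a universal $c>0$ such that, for $\eps\le c$ and $d\ge2\log_2(1/\eps)+2$, the class \eqref{eq:hinge} with the feature oracle satisfies
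\[
\Qavg(\eps)\ge\frac{c\,\eps^{-1}}{\log^6(1/\eps)} .
\]
\end{prop}

\begin{proof}
Take $\psi_j$, $a$ and $J$ from Section~\ref{sec:lower}, with $b=2$ and $p=\lceil2\log_2(1/\eps)\rceil$. Then $n\ge\eps^{-2}$. Let
\[
\phi_\sigma=\tfrac12\sin x_0+a\sum_j\sigma_j\psi_j,\qquad \bar\sigma=\frac1n\sum_j\sigma_j,\qquad G(x)=-\tfrac12\sin x_0 .
\]
The target is $\pi_\sigma=\gamma^g$, where $g=(\gamma^g(\phi_\sigma))_+$. The map $g\mapsto\gamma^g(\phi_\sigma)$ has derivative in $[-1,0]$. Hence $\frac12\gamma(\phi_\sigma)_+\le g\le\gamma(\phi_\sigma)_+$. Since $\pi_\sigma(G)=J(g)$, estimates \eqref{eq:cells} and \eqref{eq:J} give
\begin{equation}\label{eq:kink}
\tfrac14c_1a\,\bar\sigma_+\le\pi_\sigma(G)\le\tfrac14a\,\bar\sigma_+ .
\end{equation}

Take an $\eps$-accurate sampler with output $X$ and expected cost at most $Q$ on every instance. Let the $\sigma_j$ be independent with mean $t$, and put $A(t)=\E_tG(X)$. We show that $A''$ is bounded in terms of $Q$.

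Fix the internal randomness. Suppose that a leaf of the resulting decision tree reads the $T$ distinct signs $\sigma_{j_1},\dots,\sigma_{j_T}$. Its probability is $q(t)=\prod_{i\le T}(1+t\sigma_{j_i})/2$, and
\[
\frac{q''(t)}{q(t)}=\Big(\sum_{i\le T}Z_i\Big)^2-\sum_{i\le T}Z_i^2,\qquad Z_i=\frac{\sigma_{j_i}}{1+t\sigma_{j_i}} .
\]
The $Z_i$ are martingale differences with conditional variance $1/(1-t^2)$. By optional stopping, both terms on the right have mean $\E_tT/(1-t^2)$. Averaging over the internal randomness and using $|G|\le1$, we get $|A''(t)|\le3Q$ for $|t|\le\frac12$.

On the other hand, $A(t)$ is within $\eps$ of $\E_t\pi_\sigma(G)$. We also have $\E_\tau\bar\sigma_+\ge\tau$ and $\E_0\bar\sigma_+\le n^{-1/2}\le\eps$. For $0<\tau\le\frac12$, estimate \eqref{eq:kink} therefore yields
\[
3Q\tau^2\ge A(\tau)-2A(0)+A(-\tau)\ge\tfrac14c_1a\tau-5\eps .
\]
Choose $\tau=24\eps/(c_1a)$, which is at most $\frac12$ for small $\eps$. Then $Q\ge c\,a^2/\eps$, and $a\ge c/\log^3(1/\eps)$.
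\end{proof}

By Theorem~\ref{thm:smooth}(i), this bound is sharp up to logarithms. A single kink in the derivative of the loss thus accounts for the full average-cost exponent of the general class.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithms, how the query complexity of sampling from a mean-field stationary distribution depends on the accuracy. For convex energies with a bounded, Lipschitz Wasserstein gradient, the exponent is $2$ with a fixed budget and $1$ on average. For losses whose gradient has smoothness $s$, the exponents are $2/s$ and $(2/s-1)_+$.

The two sides of the proof meet at the remainder in \eqref{eq:heuristic}. The mean of the polynomial part can be cancelled, and a rejection step turns this cancellation into an accurate sample. The remainder can encode a bit that stays hidden from any algorithm making too few queries. In our hard instances, every $\pi_\mu$ is a bounded perturbation of a Gaussian and is easy to sample. The polynomial cost comes entirely from the self-consistency condition.

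The results have several limitations. The lower bounds match the upper bounds once $d$ is at least of order $\log(1/\eps)$; in fixed dimension we only prove \eqref{eq:fixed_d}. We do not claim that the dependence on $d$ in Theorem~\ref{thm:general} is optimal, and the constant in Theorem~\ref{thm:smooth} is exponential in $L$. We count oracle queries and treat the features as a black box, so the lower bounds do not exclude faster algorithms for a specified neuron model. They also use non-analytic losses and do not apply to quadratic energies, such as pairwise interactions. Finally, it would be interesting to find the fixed-budget exponent for losses that are sums over training points. For the squared hinge loss, our results place it between $1$ and $2$.

\end{document}
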